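\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,natbib}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Rates for Feature Subsampling in Fully Grown Random Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the convergence rate of a random forest depends on the fraction $\gamma$ of features examined at each node. We study CART trees grown to full depth on the entire sample, with no pruning, sample splitting or resampling. The data follow a sparse regression model with $n$ samples, $p$ uniform binary features and Gaussian noise, where $p\geq n$ is polynomial in $n$. We first show that the excess risk of the forest is at most $n^{-r(\gamma)+o(1)}$, where $r(\gamma)=\min\{2\log_2\frac{1}{1-\gamma},\,1,\,\log_2\frac{2-\gamma}{\gamma}\}$. Then we prove that this exponent cannot be improved for any $\gamma$. Hence the forest attains the parametric rate $n^{-1+o(1)}$ throughout the model if and only if $1-1/\sqrt2\leq\gamma\leq2/3$. This window contains the default value $\gamma=1/3$.
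\end{abstract}

\section{Introduction}
A random forest \citep{breiman} averages many greedy regression trees. Each node draws $m$ of the $p$ features at random and splits on the best of them. The parameter $m$, known as \texttt{mtry}, is traditionally set to $p/3$. Explaining its effect, and justifying its default value, is a long-standing open problem \citep{tour,tuning}. Experiments suggest that a small $m$ acts as a regularizer \citep{mentch}. However, the risk bounds of \citet{chi} and \citet{kt} require trees of limited depth and are best at $m=p$. \citet{sbv} prove consistency of fully grown forests when each tree sees a vanishing fraction of the sample, under an additional dependence assumption. For sparse functions of binary features, \citet{sz} obtain nearly parametric rates, either with shallow trees or with honest trees grown on small subsamples. An honest tree chooses its splits and its leaf values from separate data. In these results the variance is controlled by a device other than feature subsampling.

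To isolate the role of $m$, one should grow every tree to full depth on the whole sample. Each tree then fits the noise, and only the random choice of features can average it out, as \citet{wyner} argue it does. Deep forests can also fail (see \citealp{tgl}, and the preprint \emph{Inconsistency of Deep Random Forests}, arXiv:2612.06569). Two lines of work are closest to ours. \citet{abs} observe numerically that this forest is consistent at $m=\lceil p/3\rceil$. They prove consistency, at a logarithmic rate in fixed dimension, for median forests, whose splits ignore the responses. \citet{mei} and \citet{mei2} study the risk as a function of $m$, but with splits computed from the population distribution. What is the rate of the actual greedy forest, and which values of $m$ make it optimal?

We answer both questions for sparse regression on uniform binary features. Let $m=\lceil\gamma p\rceil$ and
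\begin{equation}\label{eq:r}
r(\gamma)=\begin{cases}
2\log_2\frac1{1-\gamma}, & 0<\gamma\leq 1-1/\sqrt2,\\
1, & 1-1/\sqrt2\leq\gamma\leq 2/3,\\
\log_2\frac{2-\gamma}{\gamma}, & 2/3\leq\gamma\leq1.
\end{cases}
\end{equation}
For polynomially large $p\geq n$, the excess risk is at most $n^{-r(\gamma)+o(1)}$ (Theorem \ref{thm:upper}), and this is tight for every $\gamma$ (Theorem \ref{thm:lower}). At $\gamma=1/3$, a forest of trees that fit the noise therefore has the same exponent as an oracle that knows the relevant features. The two thresholds have simple explanations. A path of length $\log_2n$ misses a relevant feature with probability about $(1-\gamma)^{\log_2n}$, so the squared bias is of order at most $1/n$ when $(1-\gamma)^2\leq1/2$. Two trees at the same node choose the same split with probability about $\gamma/(2-\gamma)$, while the variance of a node mean doubles at each level. The variance therefore stays small when $\gamma/(2-\gamma)\leq1/2$.

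The difficulty is that almost all splits are chosen to fit the noise. We first show that the average of a single tree over any large cell is nevertheless about as accurate as the sample mean of that cell. We then show that two trees which have separated rarely use a common feature.

\emph{Remark:} Our proofs use Gaussian noise and independent binary features, and they do not cover bootstrap resampling. The lower bounds are worst-case statements over the model. The one for small $\gamma$ uses a noise level that tends to zero.

\section{Preliminaries}
We write $[p]=\{1,\ldots,p\}$ and $k\wedge l=\min\{k,l\}$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the uniform measure on $\{-1,1\}^p$, and $\Psi(u)=\Pr[|\mathcal N(0,1)|\geq u]$.

\subsection{Samples and Features}
We observe $n$ independent rows $(X_i,Y_i)$. Here $X_i$ is uniform on $\{-1,1\}^p$ and $Y_i=f(X_i)+\sigma\zeta_i$, with independent standard Gaussian $\zeta_i$ and $0<\sigma\leq1$. The function $f$ is a fixed function of $s\geq0$ \emph{relevant} features. The algorithm treats all features alike, so we take these to be $[s]$. We assume $n^{c_1}\leq p\leq n^{c_2}$ for constants $c_1,c_2>0$. All bounds are uniform in $p$ and $\sigma$.

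\begin{definition}[Detectability]
The function $f$ is detectable if, on every subcube $C$ in which some relevant feature is free, there is a free relevant feature $j$ with $\E[f(X)X_j\mid X\in C]\neq0$.
\end{definition}

Linear functions with nonzero coefficients are detectable, as are all functions of $s$ features outside a finite union of hyperplanes. The condition is weaker than the strong partition sparsity of \citet{sz}. Greedy trees need some condition of this kind \citep{tan}.

\subsection{Trees and Problem Formulation}
A \emph{node} $v$ of depth $k$ is a sequence of $k$ distinct features, each with a sign. We consider all such sequences, whether or not a tree visits them. Let $J_v$ be the set of features in $v$, and let $C_v$ be the subcube, or \emph{cell}, on which they take the given signs. Appending $j\notin J_v$ gives the children $v^{j+}$ and $v^{j-}$. A node is \emph{pure} if $[s]\subseteq J_v$. A feature is \emph{spare} at $v$ if it lies outside $[s]\cup J_v$.

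Let $I_v=\{i:X_i\in C_v\}$ and $N_v=|I_v|$, and let $\bar Y_v$, $\bar\zeta_v$ and $\bar X_{v,j}$ denote averages over $I_v$. Let $\mu_v$ and $\sigma_v^2$ be the mean and variance of $Y$ given $X\in C_v$. The \emph{residuals} of $v$ are $e_i=(Y_i-\bar Y_v)/\sigma_v$. At a pure node they equal $\zeta_i-\bar\zeta_v$. The \emph{score} of feature $j$ is
\[
z(v,j)=\frac{\sum_{i\in I_v}X_{ij}e_i}{\sqrt{N_v(1-\bar X_{v,j}^2)}},
\]
with $z(v,j)=0$ if column $j$ is constant on $I_v$. Splitting on $j$ decreases the residual sum of squares by $\sigma_v^2z(v,j)^2$. Thus maximizing $|z(v,j)|$ is exactly the CART rule, and it requires no knowledge of $\sigma_v$.

\begin{algorithm}[htb]
\caption{Fully Grown Tree: $\mathrm{Grow}(v)$}\label{alg}
\begin{algorithmic}[1]
\STATE draw a uniform set $Q_v\subseteq[p]$ of $m=\lceil\gamma p\rceil$ candidates;
\STATE give every feature an independent uniform priority in $[0,1]$;
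\STATE $j(v)\leftarrow\arg\max_{j\in Q_v}|z(v,j)|$, breaking ties by priority;
\IF{$z(v,j(v))=0$}
\STATE make $v$ a leaf that predicts $\bar Y_v$;
\ELSE
\STATE run $\mathrm{Grow}$ on $v^+=v^{j(v)+}$ and on $v^-=v^{j(v)-}$.
\ENDIF
\end{algorithmic}
\end{algorithm}

Let $\Theta$ collect the candidate sets and priorities of all nodes, which are drawn independently. Running Algorithm \ref{alg} from the root gives a tree $T$. The forest is $F=\E_\Theta T$. Our goal is to determine its excess risk $\mathcal R_n=\E\|F-f\|^2$ for a fixed $\gamma\in(0,1]$.

\subsection{Regular Nodes}
Fix a small constant $0<\epsilon<\min\{c_1,1\}/5$, and set
\[
M=n^\epsilon,\quad K=\lfloor\log_2(n/M)\rfloor,\quad n_k=n2^{-k},\quad L=\log^2n,\quad \eta=M^{-1/5}.
\]
Define $t$ by $p\Psi(t)=L^2$, so that $t^2=(2-o(1))\log p$. We write $A\lesssim B$ if $A\leq n^{c(\epsilon)}B$ for all large $n$, where $c(\epsilon)\to0$ as $\epsilon\to0$. An event is \emph{negligible} if its probability decays faster than every power of $n$. All predictions are bounded by $\max_i|Y_i|$, so negligible events do not affect our risk bounds.

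A node is \emph{shallow} if its depth is at most $K$. There are $e^{O(L)}$ shallow nodes. As in \citet{ww}, we control all of them at once.

\begin{definition}[Regular Node]
A shallow node $v$ of depth $k$ is regular if the following hold.
\begin{itemize}
\item[(R1)] $|N_v/n_k-1|\leq M^{-1/3}$, $|N_v^{-1}\sum_ie_i^2-1|\leq M^{-1/3}$ and $\max_i|e_i|\leq L$.
\item[(R2)] Every spare $j$ has $|\bar X_{v,j}|\leq M^{-1/3}$, $|\sum_iX_{ij}e_i^2|\leq N_v/4$ and $0<|z(v,j)|\leq L$.
\item[(R3)] Some spare $j\in Q_v$ has $|z(v,j)|\geq t$.
\end{itemize}
\end{definition}

We also need a linear version of the score. For $v$ of depth $k$ and a spare feature $j$, put
\[
\varphi_{v,j}(x,y)=2^{k/2}\one_{C_v}(x)\,x_j\,\frac{y-\mu_v}{\sigma_v},\qquad Z(v,j)=\frac1{\sqrt n}\sum_{i=1}^n\varphi_{v,j}(X_i,Y_i).
\]
The split $(v,j)$ is \emph{strong} if $|Z(v,j)|\geq t-1$. The next lemma is proved in the Appendix.

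\begin{lemma}\label{lem:reg}
Let $f$ be detectable.
\begin{itemize}
\item[(a)] If $e\in\mathbb R^N$ satisfies (R1) and $\xi$ is uniform on $\{-1,1\}^N$, then for $0\leq u\leq L$ we have $\Pr[|\sum_i\xi_ie_i|>u\sqrt N]\geq(1-M^{-1/4})\Psi(u)$.
\item[(b)] Given any value of $N_v$ allowed by (R1), a shallow node $v$ is regular with probability $1-e^{-\Omega(L^2)}$.
\item[(c)] Outside a negligible event, $\max_i|\zeta_i|\leq L$, and every shallow node $v$, of depth $k$, has the following properties. It is regular, and $|\bar Y_v-\mu_v|\leq\sigma_vL/\sqrt{N_v}$. Its spare features have distinct values of $|z(v,j)|$ and satisfy $|Z(v,j)-z(v,j)|\leq1$. If $v$ is pure, then $\sum_{i\in I_v}\zeta_i^2\leq(1+o(1))n_k$. If $v$ is not pure, then some relevant $j$ has $|z(v,j)|>L$.
\end{itemize}
\end{lemma}

On the event in (c), no shallow node is a leaf, and every shallow split that the tree makes on a spare feature is strong. A node of depth $K$ has at most $3M$ rows, so the tree has depth at most $D=K+\lceil3M\rceil\lesssim1$.

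We will use the following bound twice. Let $S$ and $S'$ be linear forms in independent uniform signs, with variances at most $1+o(1)$ and covariance at most $c+o(1)$ in absolute value. Hoeffding's inequality for $S+S'$ and $S-S'$ gives
\begin{equation}\label{eq:two}
\Pr[|S|\geq t-1,\ |S'|\geq t-1]\leq4\exp\Big(-\frac{(t-1)^2}{1+c+o(1)}\Big)=p^{-2/(1+c)+o(1)}.
\end{equation}

\section{Risk of the Fully Grown Forest}
Our main result is the following.

\begin{theorem}\label{thm:upper}
If $f$ is detectable, then $\mathcal R_n\leq n^{o(1)}\big(n^{-r(\gamma)}+1/p\big)$.
\end{theorem}

We prepare for the proof by studying one tree and then a pair of trees.

\subsection{Cell Averages of One Tree}
Let $U(x)$ be the mean of $\zeta_i$ over the leaf that contains $x$. For a pure node $v$, let $H(v)$ be the uniform average of $U$ over $C_v$ in the tree grown from $v$, and let $G(v)=H(v)-\bar\zeta_v$. The \emph{local data} of $v$ consist of its feature rows, its residuals, and the part of $\Theta$ at $v$ and below. They determine $G(v)$ and whether $v$ is regular.

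The next lemma says that the greedy choice of a split barely affects the local data of the children.

\begin{lemma}\label{lem:dec}
Let $v$ be a pure node of depth less than $K$. For each spare $j$, let $A_j^\pm\geq0$ be a function of the local data of $v^{j\pm}$. Suppose that, given any size of that child, $A_j^\pm$ has mean at most $\alpha$ and second moment at most $\beta$. Then
\[
\E\big[\one\{v\text{ regular}\}A^+_{j(v)}A^-_{j(v)}\mid N_v\big]\leq\min\{L^2\alpha^2,\ (1+\eta)\alpha^2+\eta\beta\}.
\]
\end{lemma}

\emph{Proof:} Condition on $I_v$ and $Q_v$. Write $N=N_v$, and let $q\in[\gamma p/2,p]$ be the number of spare candidates. Fix one of them, $j$, and condition on its column, which we may assume is not constant on $I_v$. The residual vector $e$ is the orthogonal sum of the residual vectors $e^+,e^-$ of the children and of $z=z(v,j)$ times a fixed unit vector. Since the noise is Gaussian, $z$ is standard Gaussian, and $z$ and the local data of the two children are mutually independent. If $v$ is regular and $j(v)=j$, then $|z|\geq t$. Summing over $j$ gives the first bound, because $q\Psi(t)\leq L^2$.

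For the second bound, condition also on $(z,e^+,e^-)$. We may assume that $|z|\geq t$, that (R1) holds, and that (R2) holds for $j$. Say that a column $\xi$ \emph{beats} $j$ if $|\sum_i\xi_ie_i|>|z|\sqrt N$. A uniform column does so with probability $\nu\geq(1-M^{-1/4})\Psi(|z|)$, by Lemma \ref{lem:reg}(a). Let $W$ indicate that none of the other $q-1$ spare candidates beats $j$. Then $j(v)=j$ implies $W=1$, and the conditional mean of $W$ is
\begin{equation}\label{eq:wbar}
\bar W=(1-\nu)^{q-1}\leq\exp\big(-(q-1)(1-M^{-1/4})\Psi(|z|)\big).
\end{equation}

The variable $W$ is a function of the remaining local data of the two children, which are independent. Take two independent copies of each, and let $W_{ab}$ use copy $a$ for the first child and copy $b$ for the second. Two applications of Cauchy--Schwarz give the standard box inequality
\begin{equation}\label{eq:box}
\big|\E[(W-\bar W)A_j^+A_j^-]\big|\leq\sqrt{\E(A_j^+)^2\,\E(A_j^-)^2}\,\Big(\E\prod_{a,b\in\{1,2\}}(W_{ab}-\bar W)\Big)^{1/4},
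\end{equation}
where all expectations are conditional.

Each competing feature now has four versions of its column. Two versions share at most the entries in one child, and (R1) and (R2) show that the sum of $e_i^2$ over a child is at most $2N/3$. By \eqref{eq:two}, both versions beat $j$ with probability at most $\nu_2=p^{-6/5+o(1)}$. In particular $\nu^2\leq\nu_2$. A product of $h$ distinct variables $W_{ab}$ therefore has mean
\[
(1-h\nu+O(\nu_2))^{q-1}=\bar W^h+O(p\nu_2).
\]
When we expand the product in \eqref{eq:box}, the main terms cancel. So the last factor there is $O((p\nu_2)^{1/4})\leq p^{-1/21}$.

Now apply \eqref{eq:wbar} and integrate over $(z,e^+,e^-)$. Since $\Psi(|z|)$ is uniform on $(0,1)$, feature $j$ contributes at most
\[
\frac{\alpha^2}{(q-1)(1-M^{-1/4})}+\Psi(t)p^{-1/21}\beta.
\]
Summing over the $q$ candidates gives the second bound. $\Box$

\begin{lemma}\label{lem:avg}
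Outside a negligible event, $|H(v)|\lesssim n_k^{-1/2}$ for every pure node $v$ of depth $k\leq K$.
\end{lemma}

\emph{Proof:} If $v$ is split on $j$, then
\begin{equation}\label{eq:rec}
G(v)=b(v)+\frac{G(v^+)+G(v^-)}2,\qquad b(v)=-\frac{\bar X_{v,j}\,z(v,j)}{\sqrt{N_v(1-\bar X_{v,j}^2)}}.
\end{equation}
Define $\tilde G(v)=0$ at irregular nodes and $\tilde G(v)=G(v)$ at regular nodes of depth $K$. At other regular nodes, define $\tilde G$ by the recursion \eqref{eq:rec}. If all shallow nodes are regular, then $\tilde G=G$. Negating the residuals of $v$ preserves regularity and all splits at and below $v$, and it negates $\tilde G(v)$. Hence $\tilde G(v)$ is symmetric given $N_v$.

Let $\kappa_k=L^2(\frac{1+\epsilon}2)^{K-k}$. We prove by downward induction on $k$ that
\begin{equation}\label{eq:mgf}
\Phi(\lambda):=\E[e^{\lambda\tilde G(v)}\mid N_v]\leq e^{\lambda^2\kappa_k}\quad\text{for all real }\lambda.
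\end{equation}
For $k=K$ this holds because $|\tilde G(v)|\leq L$.

Let $k<K$ and $y=\lambda^2\kappa_{k+1}/2$, so that the right side of \eqref{eq:mgf} is $e^{(1+\epsilon)y}$. We may assume that $N_v$ is allowed by (R1), since otherwise $\tilde G(v)=0$. At a regular node, $|b(v)|\leq2LM^{-1/3}/\sqrt{n_k}$. As $\kappa_{k+1}\geq L^2/n_k$, this gives $|\lambda b(v)|\leq\eta(1+y)$. Apply Lemma \ref{lem:dec} to $A_j^\pm=\exp(\lambda\tilde G(v^{j\pm})/2)$, with $\alpha^2=e^y$ and $\beta=e^{2y}$. Irregularity has probability at most $\eta$, so
\[
\Phi(\lambda)\leq e^{y+\eta(1+y)}\min\{2L^2,\ 1+3\eta e^y\}.
\]
Suppose that $y\geq\sqrt\eta$. Then $\eta(1+y)\leq\epsilon y/4$. The logarithm of the minimum is also at most $\epsilon y/4$: use the first entry if $y\geq\frac4\epsilon\log(2L^2)$, and otherwise use $3\eta e^y\leq3\eta(2L^2)^{4/\epsilon}=o(\sqrt\eta)$. Thus $\Phi(\lambda)\leq e^{(1+\epsilon/2)y}$.

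Suppose that $y<\sqrt\eta$. By symmetry, $(\Phi(\lambda)-1)/\lambda^2$ is nondecreasing in $|\lambda|$. Comparing with the case $y=\sqrt\eta$ gives
\[
\Phi(\lambda)\leq1+\frac{y}{\sqrt\eta}\big(e^{(1+\epsilon/2)\sqrt\eta}-1\big)\leq1+(1+\epsilon)y.
\]
This proves \eqref{eq:mgf}.

It follows that $\Pr[|\tilde G(v)|>2L\sqrt{\kappa_k}]\leq2e^{-L^2}$. Take a union bound over shallow nodes, and note that $\kappa_k\lesssim1/n_k$ and $|\bar\zeta_v|\leq L/\sqrt{N_v}$. $\Box$

\subsection{Features Shared by Two Trees}
Put $\rho=\gamma/(2-\gamma)$. Also let $\gamma^*=1-(1-\frac{m-1}{p-1})^2$ and $\rho_n=(m/p)^2/\gamma^*$, so that $\rho_n\to\rho$.

\begin{lemma}\label{lem:sel}
Fix the data and a cell. Let $w_j$ be the probability that a node with this cell is split on $j$. Let $w_j^*$ be the same probability when each feature is a candidate independently with probability $\gamma^*$. Then $w_j^2\leq\rho_nw_j^*$. In particular, $\sum_jw_j^2\leq\rho_n$.
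\end{lemma}

\emph{Proof:} Fix the priorities, which makes the ranking of the features strict. The feature of rank $i$ is the best candidate with probability at most $\frac mp(1-\frac{m-1}{p-1})^{i-1}$. The square of this bound is $\rho_n\gamma^*(1-\gamma^*)^{i-1}$. Average over the priorities and apply Jensen's inequality. $\Box$

Two trees can also use the same feature at different cells. We show that this seldom happens. A \emph{path through $x$} is a sequence of successive splits, starting at the root, whose cells contain $x$. A \emph{crossing} of two such paths is a feature that both use, but at different cells.

\begin{lemma}\label{lem:cross}
Outside a negligible event, the following holds for every $x$. If two paths through $x$ of the same length $k\leq K$ have a common pure node, and all their splits on irrelevant features are strong, then they have at most $\epsilon K$ crossings.
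\end{lemma}

\emph{Proof:} Fix two paths with a common pure node and more than $\epsilon K$ crossings. Let $R\leq2K$ be the number of distinct irrelevant features that they use. For each such feature choose one \emph{base} split, taken from the first path whenever possible. After exchanging the paths if necessary, there are $c\geq\epsilon K/2$ crossings that occur no deeper in the second path than in the first. Call their splits in the second path \emph{extra}.

Each $\varphi_{v,j}(X,Y)$ has mean zero and variance one. Irrelevant features are independent of each other and of $Y$. So $\E[\varphi_{u,i}\varphi_{v,j}]=0$ unless $i=j$, or both $i\in J_v$ and $j\in J_u$. In those cases, for pure nodes $u,v$ whose cells contain $x$,
\[
|\E[\varphi_{u,i}\varphi_{v,j}]|=2^{(|J_u|+|J_v|)/2-|J_u\cup J_v|}=2^{-|J_u\triangle J_v|/2}.
\]
Hence the base functions are orthonormal, and an extra function can be correlated only with base functions from the first path.

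Let $(v,j)$ be extra, and let $J$ be the set of features that the first path uses before $j$. Put $a=|J_v\setminus J|$ and $b=|J\setminus J_v|$, so that $b\geq\max\{a,1\}$. The split on $j$ in the first path has correlation $2^{-(a+b)/2}$ with $(v,j)$. Any other correlated split $(u,i)$ comes after it and has $i\in J_v\setminus J$. For these splits $|J_u\setminus J_v|\geq b+1$, and $|J_v\setminus J_u|$ takes distinct values in $\{1,\ldots,a\}$. The absolute correlations therefore sum to at most
\[
2^{-(a+b)/2}+2^{-(b+1)/2}\sum_{i=1}^a2^{-i/2}\leq\frac{2+\sqrt2}4<\frac78.
\]
For $a\leq1$ this follows from $b\geq1$. For $a\geq2$ the left side is at most $\frac122^{-a/2}+\frac{2+\sqrt2}4(1-2^{-a/2})$.

Let $g$ be the sum of the base functions plus $1/8$ times the sum of the extra functions, with an arbitrary sign on each term. Then
\[
\E g^2\leq R+\frac c{64}+2\cdot\frac18\cdot\frac78\,c=R+\frac{15c}{64}.
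\]
If all splits are strong, then some choice of signs makes $Z_g=n^{-1/2}\sum_ig(X_i,Y_i)$ at least $\lambda(R+c/8)$, where $\lambda=t-1$.

On $C_v$ we have $|Y-\mu_v|/\sigma_v=O(1+|\zeta|)$, because $\sigma_v$ is bounded below at nodes that are not pure. Hence $|\lambda g|/\sqrt n\leq1+|\zeta|$ for large $n$, and $\E[|g|^3e^{1+|\zeta|}]=O(K^32^{K/2})$. A Taylor expansion gives
\[
\log\E e^{\lambda Z_g}\leq\frac{\lambda^2}2\E g^2+O(\lambda^3K^3M^{-1/2}).
\]
By Markov's inequality,
\[
\Pr[Z_g\geq\lambda(R+c/8)]\leq\exp\Big(-\frac{\lambda^2}2\Big(R+\frac c{64}\Big)+o(1)\Big)\leq p^{-R-\epsilon K/128+o(K)}.
\]
For each $R$ there are at most $p^RK^{O(K)}=p^{R+o(K)}$ choices of paths and signs. A union bound finishes the proof. $\Box$

Let $\mathcal D$ be the event that the conclusions of Lemmas \ref{lem:reg}(c) and \ref{lem:cross} hold, apart from (R3). It depends only on the data. Let $\tau(x)$ be the depth of the first pure node on the path of $x$, or $\infty$ if there is none.

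On $\mathcal D$, a shallow node that is not pure has a relevant feature that outscores all irrelevant ones. This feature is a candidate with probability at least $\gamma$, whatever happened above the node, as in \citet{chi}. A path becomes pure after $s$ relevant splits. So for $\gamma<1$, every $x$ and $1\leq d\leq K+1$, on $\mathcal D$ we have
\begin{equation}\label{eq:tau}
\Pr{}_\Theta[\tau(x)\geq d]\leq\sum_{i<s}\binom{d-1}{i}(1-\gamma)^{d-1-i}\lesssim(1-\gamma)^d.
\end{equation}

Fix $d\leq K$. Let $T$ and $T'$ be trees whose randomness is identical at depths less than $d$ and independent from depth $d$ on. Let $\mathcal G\subseteq\mathcal D$ be the event that Lemmas \ref{lem:reg}(c), \ref{lem:avg} and \ref{lem:cross} hold for both trees. Write $C_k(x)$, $J_k(x)$ and $j_k(x)$ for the cell, the feature set and the splitting feature at depth $k$ on the path of $x$ in $T$. Primes refer to $T'$, and $X$ denotes an independent test point.

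\begin{definition}[Near Depths]
Let $\Omega_{kl}(x)$ be the set of rows in $C_{k\wedge K}(x)\cap C'_{l\wedge K}(x)$. The pair $(k,l)$ is near at $x$ if $|\Omega_{kl}(x)|>n_{k\wedge l\wedge K}/M^2$, and far otherwise.
\end{definition}

\begin{lemma}\label{lem:near}
Let $\gamma<1$, $\bar\rho=\max\{\rho,1/2\}$ and $d\leq l\leq k\leq D$. Then
\[
\Pr[\mathcal G,\ \tau(X)=d,\ (k,l)\text{ near at }X]\lesssim(1-\gamma)^d\bar\rho^{\,(k\wedge K)-d}.
\]
\end{lemma}

\emph{Proof:} We may assume $k\leq K$. We first bound the mean of $2^{|J_k\cap J_k'|}$, the quantity that governs the variance of forests with data-independent splits \citep{mei}.

Fix data in $\mathcal D$, any point $x$, and shared randomness with $\tau(x)=d$. At each depth in $[d,k)$ where the two paths of $x$ have the same cell, record the letter A if they choose the same feature, and S otherwise. By Lemma \ref{lem:sel}, a given word with $i$ letters A is recorded with probability at most $\rho_n^i$. If an S is not the last letter, then the paths meet again, so the feature that $T$ chose at that S is a crossing. On $\mathcal G$ the word therefore has at most $\epsilon K+1$ letters S, and $|J_k(x)\cap J_k'(x)|\leq d+i+\epsilon K$. The number of such words is $\lesssim1$, and $i\leq k-d$. Together with \eqref{eq:tau}, this gives
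\begin{equation}\label{eq:overlap}
\E_{\Theta,\Theta'}\big[\one_{\mathcal G}\one\{\tau(x)=d\}2^{|J_k(x)\cap J'_k(x)|}\big]\lesssim(1-\gamma)^d\,2^k\bar\rho^{\,k-d}.
\end{equation}

Row $i$ lies in $\Omega_{kl}(X)$ exactly when $X\in C_k(X_i)\cap C'_l(X_i)$. Hence
\[
\E_X\big[\one\{\tau(X)=d\}|\Omega_{kl}(X)|\big]=\sum_{i=1}^n\one\{\tau(X_i)=d\}\,2^{-k-l+|J_k(X_i)\cap J'_l(X_i)|}.
\]
The bound \eqref{eq:overlap} holds for every $x$, including the training points, and $J'_l\subseteq J'_k$. So the mean of this sum on $\mathcal G$ is $\lesssim n_l(1-\gamma)^d\bar\rho^{\,k-d}$. Markov's inequality completes the proof. $\Box$

\begin{lemma}\label{lem:far}
For $d\leq k,l\leq D$,
\[
\Pr[\mathcal G,\ \tau(X)=d,\ j_k(X)=j'_l(X),\ (k,l)\text{ far at }X]\lesssim1/p.
\]
\end{lemma}

\emph{Proof:} By symmetry assume $l\leq k$. Fix an irrelevant feature $j$. Let $\mathcal F$ be generated by all randomness except training column $j$ and the priorities of $j$. For a node $u$ with $j\notin J_u$, let $\mathcal B_u$ be the event that $j$ outranks all other candidates at $u$. Given $\mathcal F$, this event depends only on the entries of column $j$ in $I_u$ and on one priority.

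Suppose that $u$ has depth at most $D$. Given $I_u$, $Q_u$ and the responses, the pairs (absolute score, priority) of the spare features are i.i.d. At least $\gamma p/2$ spare features other than $j$ are candidates. So $\Pr[\mathcal B_u\mid\mathcal F]$ is at most the minimum of that many independent uniform variables, and it exceeds $M^2/p$ with probability at most $e^{-\gamma M^2/2}$. There are $e^{O(M\log n)}$ pairs $(u,j)$. After discarding a negligible event, we may assume that $\Pr[\mathcal B_u\mid\mathcal F]\leq M^2/p$ for all of them, in both trees.

Delete $j$ from every candidate set and regrow the two paths of $X$. The new paths are $\mathcal F$-measurable. If $j_k(X)=j'_l(X)=j$, they coincide with the original paths down to the nodes $u$ of depth $k$ and $u'$ of depth $l$. We may therefore condition on $\mathcal F$ and treat $u$, $u'$ and $\Omega=\Omega_{kl}(X)\supseteq I_u\cap I_{u'}$ as fixed. We may assume that these nodes are pure, that $(k,l)$ is far, and that the bounds on the $\zeta_i$ in Lemma \ref{lem:reg}(c) hold at $u'$ if it is shallow. None of these conditions involves column $j$.

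If $l\geq K$, then $|\Omega|\leq n_K/M^2<1$. So $I_u$ and $I_{u'}$ are disjoint, and $j$ wins at both nodes with probability at most $M^4/p^2$.

If $l<K$, then on $\mathcal G$ the split $(u',j)$ is strong, which means $|\sum_{i\in I_{u'}}X_{ij}\zeta_i|\geq(t-1)\sqrt{n_l}$. We apply Hoeffding's inequality to two parts of this sum. The part over $\Omega$ exceeds $\sqrt{n_l}$ in absolute value with probability at most $2e^{-M^2/(2L^2)}$. The part over $I_{u'}\setminus\Omega$ reaches $(t-2)\sqrt{n_l}$ with probability at most $p^{-1+o(1)}$, and it is independent of $\mathcal B_u$.

In both cases the probability is $\lesssim p^{-2}$. Now sum over $j$. $\Box$

\subsection{Proof of Theorem \ref{thm:upper}}
If $\gamma=1$, then $r(\gamma)=0$ and the trivial bound $\mathcal R_n=O(\log n)$ suffices. Let $\gamma<1$ and write
\begin{equation}\label{eq:BV}
F-f=B+\sigma V,\qquad V=\E_\Theta U.
\end{equation}
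Here $B(x)$ is the $\Theta$-mean of the average of $f(X_i)-f(x)$ over the leaf of $x$. This average vanishes when $\tau(x)\leq K$, so \eqref{eq:tau} gives $\E\|B\|^2\lesssim(1-\gamma)^{2K}$. The same bound holds for $\E_\Theta[\one\{\tau>K\}U]$, since $|U|\leq L$ on $\mathcal D$.

It remains to bound $V_d=\E_\Theta[\one\{\tau=d\}U]$ for each $d\leq K$. Take the pair $T,T'$ defined above. Cauchy--Schwarz over the shared randomness gives
\begin{equation}\label{eq:cs}
V_d(x)^2\leq\Pr{}_\Theta[\tau(x)=d]\cdot\E_{\Theta,\Theta'}[\one\{\tau(x)=d\}U(x)U'(x)].
\end{equation}
The set $\{\tau=d\}$ is a union of cells of pure nodes $v$ of depth $d$ that belong to both trees. On such a cell,
\begin{equation}\label{eq:haar}
U(x)=H(v)+\sum_u\delta(u)\one_{C_u}(x)\,x_{j(u)},\qquad\delta(u)=\frac{H(u^+)-H(u^-)}2,
\end{equation}
where $u$ ranges over the internal nodes at or below $v$. On $\mathcal G$, a node $u$ of depth $k$ has $|\delta(u)|\lesssim n_{k\wedge K}^{-1/2}$. This follows from Lemma \ref{lem:avg} when $k<K$, and from $|\delta(u)|\leq L$ otherwise.

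Multiply the expansions of $U$ and $U'$ and integrate over $C_v$. A constant times a split term integrates to zero. Consider nodes $u$ of $T$ and $u'$ of $T'$, where $u$ has depth $k$ and $u'$ is no deeper. Their term integrates to zero unless $j(u)\in J_{u'}\cup\{j'(u')\}$. In that case every $x\in C_u\cap C_{u'}$ has $j_k(x)=j'_l(x)$ for some $d\leq l\leq k$, and $|\delta(u)\delta'(u')|\lesssim1/n_{k\wedge K}$. The case where $u'$ is deeper is symmetric. Since $D\lesssim1$, Lemmas \ref{lem:near} and \ref{lem:far} give
\begin{align*}
\E[\one_{\mathcal G}\one\{\tau(X)=d\}U(X)U'(X)]
&\lesssim\frac{(1-\gamma)^d}{n_d}+\sum_{d\leq l\leq k\leq D}\frac{\Pr[\mathcal G,\tau(X)=d,j_k(X)=j'_l(X)]}{n_{k\wedge K}}\\
&\lesssim(1-\gamma)^d\max_{d\leq k\leq K}\frac{\bar\rho^{\,k-d}}{n_k}+\frac1p
\ \leq\ (1-\gamma)^d\bar\rho^{\,K-d}+\frac1p.
\end{align*}
The last step uses $2\bar\rho\geq1$ and $n_K\geq1$.

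By \eqref{eq:r}, $\max\{(1-\gamma)^2,\bar\rho\}=2^{-r(\gamma)}$. So \eqref{eq:tau} and \eqref{eq:cs} yield
\[
\E\|V_d\|^2\lesssim(1-\gamma)^{2d}\bar\rho^{\,K-d}+1/p\lesssim n^{-r(\gamma)}+1/p.
\]
Sum over $d$ by the triangle inequality, and let $\epsilon\to0$. We obtain
\begin{equation}\label{eq:final}
\E\|B\|^2+\E\|V\|^2\leq n^{o(1)}\big(n^{-r(\gamma)}+1/p\big),
\end{equation}
which proves the theorem. $\Box$

\emph{Remark:} Averaging $N$ independent trees instead of infinitely many adds $O(\log n)/N$ to the risk, so $n$ trees suffice. By Jensen's inequality, Theorem \ref{thm:upper} also holds if each tree uses a constant fraction of the rows, drawn without replacement.

\section{Matching Lower Bounds}
We now show that each of the three pieces of \eqref{eq:r} is tight.

\begin{theorem}\label{thm:lower}
Let $n\leq p\leq n^{c_2}$. Then $\mathcal R_n=n^{-r(\gamma)+o(1)}$ in each of the following cases.
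\begin{itemize}
\item[(i)] $1-1/\sqrt2\leq\gamma\leq2/3$, $f$ is any detectable function, and $\sigma$ is fixed.
\item[(ii)] $\gamma<1-1/\sqrt2$, $f(x)=x_1$, and $\sigma\leq n^{-\theta}$ for an arbitrary constant $\theta>0$.
\item[(iii)] $\gamma>2/3$, $f=0$, and $\sigma=1$.
\end{itemize}
\end{theorem}

\emph{Proof:} The upper bounds follow from Theorem \ref{thm:upper}. Write $r=r(\gamma)$.

\emph{Case (i).} Let $\bar\zeta$ be the mean of all the $\zeta_i$. Adding a constant to every response shifts $F$ by that constant. So $F-\sigma\bar\zeta$ depends only on the features and the centered noise, and it is independent of $\bar\zeta$. Hence $\mathcal R_n\geq\sigma^2/n$.

\emph{Case (ii).} Fix the data. A leaf whose cell leaves feature 1 free contributes nothing to the inner product of a tree with $x_1$. Therefore $-\langle B,x_1\rangle$ equals the probability, over $\Theta$ and $X$, that the path of $X$ never splits on feature 1.

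Consider a tree whose candidate sets are conditioned to avoid feature 1. It has at most $n$ leaves, so its leaves of depth at most $\log_2n+1$ cover at least half of the cube. Removing the conditioning costs a factor $1-m/p$ for each node on a path. Thus
\[
\|B\|\geq\tfrac12(1-m/p)^{\log_2n+2}=n^{-r/2-o(1)}.
\]
By \eqref{eq:final}, $\sigma^2\E\|V\|^2\leq n^{-r-2\theta+o(1)}$. The claim follows from \eqref{eq:BV}.

\emph{Case (iii).} Now $s=0$, every node is pure, $T=U$, and $\rho=2^{-r}$ with $r<1$. We correlate $F$ with a test function built from the splits at depth $k=\lfloor\log_2(n/M^4)\rfloor$.

Given the data, let $\pi(v)$ be the probability that the tree contains $v$. Let $\pi(v,j)$ be the probability that it also splits $v$ on $j$. Define
\begin{gather*}
\Delta(v,j)=\tfrac12\E_\Theta[H(v^{j+})-H(v^{j-})],\qquad
S=2^{-k}\sum_{v,j}\pi(v,j)^2|\Delta(v,j)|,\\
g(x)=\sum_{v,j}\pi(v,j)\,\mathrm{sign}(\Delta(v,j))\one_{C_v}(x)\,x_j,
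\end{gather*}
where the sums are over nodes $v$ of depth $k$.

Let $T$ and $T'$ be independent trees, which is the case $d=0$ above. Let $\mathcal X$ be the event that the path of $X$ in $T$ uses the feature $j'_k(X)$ at a node other than the one where $T'$ uses it. Write $g$ as an average over $T'$, and expand $T$ by \eqref{eq:haar}. Terms with the same node and feature in both trees contribute $S$ to $\langle F,g\rangle$. Every other term with a nonzero integral is supported where $\mathcal X$ holds. The same reasoning applies to $\langle g,g\rangle$, where the matching terms contribute at most $\rho_n^{k+1}$. Up to negligible errors,
\begin{equation}\label{eq:test}
\E\langle F,g\rangle\geq\E S-DL\Pr[\mathcal X],\qquad\E\|g\|^2\leq\rho_n^{k+1}+\Pr[\mathcal X].
\end{equation}
We claim that
\begin{equation}\label{eq:claims}
\Pr[\mathcal X]\lesssim1/p+n^{-r}p^{-1/6}\qquad\text{and}\qquad\E S\gtrsim n^{-r}.
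\end{equation}
For small $\epsilon$, these bounds and \eqref{eq:test} give $\E\langle F,g\rangle\gtrsim n^{-r}$ and $\E\|g\|^2\lesssim n^{-r}$. Then Cauchy--Schwarz gives $\E\|F\|^2\gtrsim n^{-r}$, and we let $\epsilon\to0$.

\emph{The first bound in \eqref{eq:claims}.} Suppose that $\mathcal G$ and $\mathcal X$ hold, with $j_i(X)=j'_k(X)$. By Lemma \ref{lem:far}, far pairs $(i,k)$ contribute $\lesssim1/p$.

Suppose that $(i,k)$ is near. Then $|\Omega_{ik}(X)|>n_{i\wedge k}/M^2\geq M^2$. By (R1), this forces $i<K$ and $|J_i\cup J'_k|\leq(i\wedge k)+2\log_2M+1$. So the two paths of length $K$ share $K-O(\epsilon K)$ features. By Lemma \ref{lem:cross}, they split the same cell on the same feature at every depth in some set $\Lambda$ of size $K-O(\epsilon K)$. The number of possible sets $\Lambda$ is $\lesssim1$.

The paths also have a crossing. If the two nodes that use $j'_k(X)$ have different cells, this feature is one. Otherwise the two nodes list the same features in different orders, and the first feature at which they differ is one. Let $\mathcal Y$ be the event that the paths of length $K$ have a crossing whose two splits are strong.

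Fix $\Lambda$. Define a modified process in which, at each depth in $\Lambda$, both paths use common priorities and a common candidate set that contains each feature independently with probability $\gamma^*$. Other depths are unchanged. Given the data and $X$, the probability of a pair of paths is a product over depths. By Lemma \ref{lem:sel}, a pair that agrees at the depths in $\Lambda$ has probability at most $\rho_n^{|\Lambda|}\lesssim n^{-r}$ times its probability in the modified process.

It remains to bound the probability of $\mathcal D\cap\mathcal Y$ in the modified process. Its candidate sets are independent of the data, so we may delete the crossing feature $j$ as in Lemma \ref{lem:far}. For each pair of depths this fixes two different cells, independently of column $j$. The two statistics $Z$ are linear forms in that column. By Lemma \ref{lem:reg}(c), their variances are at most $1+o(1)$. Their covariance is at most $2^{-1/2}+o(1)$, because the intersection of the cells lies in the deeper cell, or in half of either cell if the depths are equal. By \eqref{eq:two}, the total probability is at most
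\[
K^2p\cdot p^{-2/(1+2^{-1/2})+o(1)}\leq p^{-1/6}.
\]

\emph{The second bound in \eqref{eq:claims}.} We must rule out that the coefficients $\Delta$ are all tiny. For the following definition, take $Q_v=[p]$ when defining regularity and $j(v)$, but leave $\Delta$ unchanged. Lemmas \ref{lem:reg} and \ref{lem:dec} cover this choice. A node of depth $k$ is \emph{flat} if it is regular and $|\Delta(v,j(v))|\leq M^{-3}$. A node of smaller depth is flat if it is regular and both $v^+$ and $v^-$ are flat. Flatness depends only on the local data. Let $\alpha_i$ be the largest conditional probability, given its size, that a node of depth $i$ is flat.

At depth $k$,
\[
\Delta(v,j)=\frac{z(v,j)}{\sqrt{N_v(1-\bar X_{v,j}^2)}}+\tfrac12\E_\Theta[G(v^{j+})-G(v^{j-})].
\]
Given the features and the residuals of the children, the second term is fixed and $z(v,j)$ is standard Gaussian. A regular node of depth $k$ has $\sqrt{N_v}\leq2M^2$. So flatness with $j(v)=j$ confines $z(v,j)$ to an interval of length $4/M$. It also requires $|z(v,j)|\geq t$, where the Gaussian density is at most $t\Psi(t)$. Summing over $j$ gives $\alpha_k\leq4tL^2/M\leq e^{-1}L^{-2}$.

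Lemma \ref{lem:dec} gives $L^2\alpha_i\leq(L^2\alpha_{i+1})^2$. With $h=\lceil2\log_2L\rceil$ we obtain $\alpha_{k-h}\leq e^{-L^2}$. So, outside a negligible event, all shallow nodes are regular and no node of depth $k-h$ is flat. Every node $v$ of that depth then has a descendant $u$ of depth $k$, reached by splitting on top-ranked features, whose top-ranked feature $j$ has $|\Delta(u,j)|>M^{-3}$.

The actual tree chooses a top-ranked feature with probability at least $\gamma$. Hence $\pi(u,j)\geq\gamma^{h+1}\pi(v)$, and
\[
S\gtrsim2^{-(k-h)}\sum_{v\text{ of depth }k-h}\pi(v)^2.
\]
The right side is the probability, given the data, that the two paths of $X$ agree in their first $k-h$ splits. On $\mathcal D$ there are no ties among spare features at shallow nodes, and the feature of any fixed rank $i$ is chosen with probability $\gamma(1-\gamma)^{i-1}+o(1)$. Each step therefore agrees with probability at least $\sum_{i\geq1}\gamma^2(1-\gamma)^{2i-2}-o(1)=\rho-o(1)$. Thus $S\gtrsim n^{-r}$. $\Box$

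\section{Conclusion}
We found the exact worst-case convergence exponent of fully grown random forests in a sparse binary model with polynomially large $p\geq n$, as a function of the sampled fraction of features. The rate is parametric up to a factor $n^{o(1)}$ exactly when this fraction lies between $1-1/\sqrt2\approx0.293$ and $2/3$. It remains open whether the term $1/p$ is needed when $p<n$, and how the window changes under bootstrap resampling, continuous features or other noise distributions.

\section*{Appendix}
Proof of Lemma \ref{lem:reg}: (a) We use Theorem 2.3 of \citet{jsw}, specialized to the variables $\xi_ie_i$. With $\ell=\sum_i|e_i|^3/(\sum_ie_i^2)^{3/2}$, it states that
\[
\Pr\Big[\sum_i\xi_ie_i\geq x\Big(\sum_ie_i^2\Big)^{1/2}\Big]=\tfrac12\Psi(x)\big(1+O((1+x)^3\ell)\big)\quad\text{for }0\leq x\leq\ell^{-1/3},
\]
with an absolute implied constant. By continuity, the same estimate holds with a strict inequality in the interior of this range. Under (R1), $\ell=O(LM^{-1/2})$, and the threshold $u\sqrt N$ corresponds to $x=u+O(LM^{-1/3})$. Since $|(\log\Psi)'(x)|=O(1+x)$, the total relative error is $O(L^4M^{-1/2}+L^2M^{-1/3})=o(M^{-1/4})$.

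(b) At a pure node, $(Y-\mu_v)/\sigma_v=\zeta$. At any other node, $f$ is not constant on $C_v$, so $\sigma_v$ is bounded below by a constant. In both cases the variables $(Y_i-\mu_v)/\sigma_v$, $i\in I_v$, are conditionally i.i.d.\ with unit variance and bounded sub-Gaussian norm. Also $N_v\geq M/2$. Sub-Gaussian tail bounds and Bernstein's inequality give (R1) with failure probability $e^{-\Omega(L^2)}$.

The spare columns are independent of the residuals. Hoeffding's inequality, with $\sum_ie_i^4\leq2L^2N_v$, gives the upper bounds in (R2) with the same failure probability. A nonconstant column has nonzero score almost surely. Finally, $|z(v,j)|\geq|\sum_iX_{ij}e_i|/\sqrt{N_v}$. By (a), each of at least $\gamma p/2$ spare candidates independently reaches $t$ with probability at least $L^2/(2p)$. So (R3) fails with probability at most $e^{-\gamma L^2/4}$.

(c) A Chernoff bound gives $|N_v/n_k-1|\leq M^{-1/3}$, and sub-Gaussian tail bounds control $\max_i|\zeta_i|$ and $\bar Y_v-\mu_v$. Almost surely, two nonconstant columns tie only if they agree up to sign on $I_v$, which for spare columns has probability $2^{1-N_v}$. If $v$ is not pure, detectability gives a relevant feature whose two children have means that differ by at least a constant. Its absolute score is then $\Omega(\sqrt M)>L$, except with probability $e^{-\Omega(M)}$. Each of these failures has probability $e^{-\Omega(L^2)}$, so we may take a union bound over all shallow nodes and features.

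The remaining claims follow from the identities
\[
Z(v,j)=z(v,j)\sqrt{\frac{N_v(1-\bar X_{v,j}^2)}{n_k}}+\frac{N_v\bar X_{v,j}}{\sqrt{n_k}}\cdot\frac{\bar Y_v-\mu_v}{\sigma_v}=z(v,j)+O(LM^{-1/3})
\]
and, at a pure node, $\sum_{i\in I_v}\zeta_i^2=\sum_ie_i^2+N_v\bar\zeta_v^2$. $\Box$

\end{document}
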